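\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\Post}{\mathsf{Post}}

\begin{document}

\title{On the Equivalence of One-Way Functions and Computational Arms Races in Samplable Games with Polynomially Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern, Pass, and Reichman used exponentially hard one-way functions to construct a sequence of zero-sum Bayesian games with no approximate Nash equilibrium for polynomial-time players. We identify the exact assumption behind this phenomenon for games with an efficiently samplable prior, bounded and efficiently computable utilities, and polynomially many actions. From \emph{any} one-way function, we construct a 2-player zero-sum game of this kind in which every polynomial-time strategy is beaten by another with probability $1-o(1)$. Conversely, if one-way functions do not exist, then for every 2-player zero-sum game of this kind and every constant $\epsilon>0$ there are polynomial-time strategies that form an $\epsilon$-Nash equilibrium, even against unbounded deviations, in infinitely many games of the sequence. In the same way, such equilibria can always be found for all but finitely many games of the sequence if and only if infinitely-often one-way functions do not exist. The existence results extend to coarse correlated equilibrium in general-sum games with a fixed number of players. Finally, we prove unconditionally that the longest race with winning margin $\epsilon$ that a zero-sum game with $m\ge4$ actions can support has $m^{\Theta(1/\epsilon)}$ stages. Hence an endless race requires an unbounded number of actions.
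\end{abstract}

\newpage
\section{Introduction}

When competitors act through algorithms, each may be able to overtake the other by computing a little more. Halpern, Pass, and Reichman \cite{HPR15} asked whether such a competition has to settle down. They modeled it as a sequence $\{G_1,G_2,\ldots\}$ of Bayesian games played by probabilistic polynomial-time (PPT) machines, and exhibited a zero-sum game with no approximate Nash equilibrium (NE). The players in that game invert a one-way function on inputs of increasing length, and whoever inverts more wins.

The example raises two questions. The first is how much hardness an arms race needs. Theorem~1 of \cite{HPR15} assumes a function that resists inversion on $k$-bit inputs for time $2^{k/30}$, which is far stronger than ordinary one-wayness. The second is whether cryptography has anything essential to do with the matter. It could be a convenient source of examples for a phenomenon that would occur anyway. More generally, \cite{HPR15} asks for conditions under which equilibrium does exist.

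We answer both questions for what we call \emph{small} games. In these games the prior can be sampled efficiently, the utilities lie in $[-1,1]$ and can be computed efficiently, and each player chooses among polynomially many actions. There may be exponentially many types, and they may be correlated. Think of a trader who reads a large amount of private data and then names a price. Our main result (Theorem~\ref{thm:main}) is the following.

\begin{quote}
\emph{One-way functions exist if and only if some small 2-player zero-sum game is an arms race, that is, a game in which every PPT strategy is beaten by another with expected utility tending to $1$.}
\end{quote}

If one-way functions do not exist, then every small zero-sum game has, for each constant $\epsilon>0$, PPT strategies that form an $\epsilon$-NE of $G_n$ for infinitely many $n$. These strategies withstand computationally unbounded deviations. The notion of equilibrium in \cite{HPR15} concerns all large $n$, and it has an exact characterization too: all small zero-sum games have a polynomial $\epsilon$-NE for every constant $\epsilon>0$ if and only if infinitely-often one-way functions do not exist. Thus every small zero-sum game that lacks an approximate equilibrium, however unrelated to cryptography it looks, implies the existence of an infinitely-often one-way function.

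The difficulty in starting from an arbitrary one-way function is that we do not know where its hardness begins. With exponential hardness, a machine running in time $n^c$ fails on inputs of length $O(c\log n)$, where its opponent can use exhaustive search. An ordinary one-way function may be easy far beyond the range of exhaustive search and then become hard abruptly. So the winning strategy has to be built out of the losing one. We use puzzles that come with a random number of linear hints. Any efficient solver can be improved slightly by guessing one more hint. Threshold secret sharing turns this slight improvement into near-certain knowledge of a short secret that the opponent can only guess. For any constant $\beta>0$, the resulting game can be made to have $O(n^\beta)$ actions.

For the converse, the absence of one-way functions lets a player sample the types of the others given his own. We let every type run a no-regret algorithm. There are too many types to simulate them all, so a player simulates recursively only those that he samples. One sample per round suffices, which makes the cost of $R$ rounds $2^{O(R)}$, and polynomially many actions require only $R=O(\log n)$ rounds. In general-sum games with a fixed number of players, the same procedure gives an approximate coarse correlated equilibrium.

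Finally, we ask how long a race can last. Suppose that each new strategy beats all of the opponent's earlier ones by a margin $\epsilon$. We show that with $m$ actions there can be at most $2m^{9/\epsilon}$ stages, whatever the types are, and that for $m\geq4$ this is tight up to the constant in the exponent. It follows, with no assumption, that every zero-sum game with a bounded number of actions has an $\epsilon$-NE against PPT deviations on an infinite set of $n$. So the number of actions in our arms race has to grow.

The closest earlier work is \cite{HPR15}. Its conference version \cite{HPR19} announces the example with an action space of polynomial size, and shows that $\epsilon$-NE exist when the machines have no time bound. We know of no earlier converse to the example, and no earlier proof of it from polynomial hardness. The equilibrium notion goes back to \cite{DHR,HPS}. Halpern and Pass \cite{HP} found a different cause of non-existence, costly randomization, which plays no role here. Hub\'a\v{c}ek, Naor, and Ullman \cite{HNU} tied one-way functions to equilibria of repeated games that use little randomness. There one-way functions make equilibrium possible, whereas here they prevent it. Vadhan and Zheng \cite{VZ} gave a uniform min-max theorem, which converts an efficient method of responding to each strategy into a single good strategy. Our theorem also adds to the known characterizations of one-way functions, such as those of \cite{IL,HILL,LP}. We credit the techniques that we borrow where we use them.

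\section{Preliminaries}

A finite $k$-player \emph{Bayesian game}, $k\ge2$, has action sets $B_i$, type sets $T_i$, a prior $P$ on $T_1\times\cdots\times T_k$, and utilities $v_i(b,t)$ that depend on the action profile $b$ and the type profile $t$. Throughout, utilities lie in $[-1,1]$. A strategy $s_i$ maps each type of player $i$ to a distribution on $B_i$. We write $V_i(s)$ for the expected utility of player $i$ under the profile $s$, where the expectation is also over $t\sim P$. The game is \emph{zero-sum} if $k=2$ and $v_2=-v_1$.

\begin{definition}
A \emph{computational game} is a sequence $\cG=\{G_1,G_2,\ldots\}$ of finite Bayesian games with a fixed number of players, whose types and actions are encoded as strings. It is \emph{small} if
\begin{itemize}
\item the actions of $G_n$ can be listed in time polynomial in $n$;
\item some PPT machine, given $1^n$, outputs a type profile distributed according to the prior of $G_n$;
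\item the utilities of $G_n$ are rational and computable in time polynomial in $n$.
\end{itemize}
\end{definition}

A PPT strategy is a probabilistic machine that receives $1^n$ and a type, runs in time polynomial in $n$, and outputs an action. Any output that is not an action is read as a fixed default action. We write $V_i^n$ for expected utility in $G_n$.

Samplability holds in the example of \cite{HPR15}, although their definitions do not demand it. Some such condition is needed for any existence theorem. Otherwise player 1 could be paid for guessing the type of player 2, which in $G_n$ is the $n$th bit of an undecidable sequence.

\begin{definition}\label{def:ne}
Let $I\subseteq\mathbb N$ be infinite and let $\epsilon\geq0$ be a constant. A profile $M=(M_1,\ldots,M_k)$ of PPT strategies is a \emph{polynomial $\epsilon$-NE on $I$} if for every player $i$ and every PPT strategy $M_i'$ there is a negligible function $\delta$ such that
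\[
V_i^n(M_i',M_{-i})\le V_i^n(M)+\epsilon+\delta(n)\qquad\text{for all } n\in I .
\]
It is \emph{statistical} if, for all sufficiently large $n\in I$, no player gains more than $\epsilon$ in $G_n$ by switching to any strategy, efficient or not. When $I=\mathbb N$ we omit the words ``on $I$''.
\end{definition}

We let $\delta$ depend on the deviation, as in \cite{HPS}. The definition in \cite{HPR15} asks for one $\delta$ that works for all PPT deviations, so it lies between the two notions above. In Sections~\ref{sec:race} and~\ref{sec:exist} we prove non-existence for the weaker notion and existence for the stronger one. Those results therefore hold under all three definitions.

\begin{definition}\label{def:race}
A zero-sum computational game is an \emph{arms race} if, for each player $i$ and each PPT strategy of his opponent, player $i$ has a PPT strategy whose expected utility against it tends to $1$ as $n\to\infty$.
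\end{definition}

An arms race has no polynomial $\epsilon$-NE on any infinite set, for any $\epsilon<1$. Indeed, given a profile, let each player deviate as in the definition. The two gains add up to $2-o(1)$, so for each large $n$ one of them is at least $1-o(1)$.

\begin{definition}
A \emph{polynomial $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) on $I$} is a profile of PPT machines that receive, in addition to $1^n$ and their own types, a common uniformly random string $\tau$ of polynomial length. We require that, for all sufficiently large $n\in I$, no player gains more than $\epsilon$ by switching to any strategy, efficient or not, that depends only on his type.
\end{definition}

\section{An Arms Race From Any One-Way Function}\label{sec:race}

We use the standard notion of one-wayness \cite{Gol}.

\begin{definition}
A polynomial-time computable function $f$ is \emph{one-way} if, for every PPT machine $J$ and every positive polynomial $p$,
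\[
\Pr_{x\in\{0,1\}^\lambda}\big[f(J(1^\lambda,f(x)))=f(x)\big]<1/p(\lambda)
\]
for all sufficiently large $\lambda$. It is \emph{infinitely-often one-way} if, for every $J$ and $p$, the inequality holds for infinitely many $\lambda$.
\end{definition}

\begin{theorem}\label{thm:race}
If one-way functions exist, then for every constant $\beta>0$ there is a small symmetric zero-sum game, with utilities in $\{-1,0,1\}$ and $O(n^\beta)$ actions per player, that is an arms race.
\end{theorem}

\begin{theorem}\label{thm:two}
If infinitely-often one-way functions exist, then there is a small zero-sum game, with utilities in $\{-1,1\}$ and two actions per player, that has no polynomial $\epsilon$-NE for any $\epsilon<1$.
\end{theorem}

Both theorems come from one construction. Fix a polynomial-time computable function $f$ and a security parameter $\lambda$. Let $H$ be the least power of two greater than $2\lambda$, let $q=2^r$ be the least power of two greater than $\lambda^4$, and put
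\[
N=\lambda^3,\qquad \eta=\frac1{8H}.
\]
Since $H\le4\lambda$, we have $\eta^2N\ge\lambda/1024$. We identify $\F_q$ with $\F_2^r$ and fix distinct nonzero elements $\alpha_1,\ldots,\alpha_N\in\F_q$.

To sample a \emph{puzzle}, choose $x\in\F_2^\lambda$, $h\in\{0,\ldots,H-1\}$, and $A\in\F_2^{h\times\lambda}$ uniformly, and output
\[
z=(f(x),A,Ax).
\]
The device of appending a random number of hash bits to $f(x)$ is from \cite{HILL}. A \emph{solution} of a triple $(y,A,u)$ is any $x'\in\F_2^\lambda$ with $f(x')=y$ and $Ax'=u$. We call $x$ the \emph{planted} solution of $z$. A \emph{solver} is a procedure $C$ that, given a triple, outputs either a solution or $\bot$. Let $p(C)$ be the probability that $C$ solves a random puzzle, and let $p_h(C)$ be this probability conditioned on $h$.

To sample a \emph{lock of level $\ell\in[N]$}, choose a uniformly random polynomial $\varphi$ over $\F_q$ of degree less than $\ell$. Independently, choose puzzles $z_1,\ldots,z_N$ with planted solutions $x_1,\ldots,x_N$, and uniform matrices $Q_1,\ldots,Q_N\in\F_2^{r\times\lambda}$. The lock and its \emph{secret} are
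\[
L=\big(z_j,\;Q_j,\;Q_jx_j+\varphi(\alpha_j)\big)_{j\in[N]},\qquad w=\varphi(0).
\]
This is Shamir's secret sharing \cite{Sha} with each share masked by a puzzle. Any $\ell$ planted solutions reveal $w$.

A \emph{guesser} is a PPT machine $D$ that receives $1^\lambda$, a level $\ell$, and a lock of that level, and outputs an element of $\F_q$ or $\bot$. Its \emph{reach} $\ell_D=\ell_D(\lambda)$ is the largest $\ell$ at which it outputs the secret with probability at least $1/q+1/q^2$. If there is no such level, the reach is $0$. We allow $D$ an auxiliary input of length polynomial in $\lambda$. The machines that we build from $D$ then receive the same input and use it only to run $D$. Lemmas~\ref{lem:extract} and~\ref{lem:open} hold for each value of this input, and the meaning of ``sufficiently large $\lambda$'' does not depend on it.

Our goal is to use $D$ to open locks of level $\ell_D+1$. We first recall a standard form of the Goldreich--Levin theorem.

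\begin{lemma}\label{lem:gl}
There is a probabilistic algorithm that, given $\gamma>0$ and oracle access to a randomized test $E:\F_2^{r\times\lambda}\times\F_2^r\to\{0,1\}$, runs in time polynomial in $\lambda$, $q$, and $1/\gamma$ and outputs a list with the following property. Each $x$ satisfying
\[
\Pr_Q[E(Q,Qx)=1]-\Pr_{Q,u}[E(Q,u)=1]\ge\gamma,
\]
where $Q$ and $u$ are uniform, is in the list with probability at least $1/2$.
\end{lemma}

\begin{proof}
The left-hand side equals $\sum_{c\neq0}\Ex[E(Q,u)(-1)^{c\cdot u+c^{\top}Qx}]$, where $c$ ranges over $\F_2^r$. So some term is at least $\gamma/q$. For this $c$, predict $a\cdot x$ from $a$ as follows. Choose $u$ uniformly and choose $Q$ uniformly subject to $c^\top Q=a^\top$. Output $c\cdot u$ if $E(Q,u)=1$, and a random bit otherwise. For uniform $a$ the prediction is correct with probability at least $1/2+\gamma/(2q)$. Given such a predictor, the algorithm of \cite{GL} outputs in time polynomial in $\lambda$ and $q/\gamma$ a list that contains $x$ with probability at least $1/2$. Run it for every $c\ne0$.
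\end{proof}

The next lemma says that guessing the secret at level $\ell$ requires solving almost an $\ell/N$ fraction of puzzles. It uses no hardness assumption. The argument is in the tradition of hard-core lemmas \cite{Imp}, and the hybrids resemble those of Holenstein and Schoenebeck \cite{HS}.

\begin{lemma}\label{lem:extract}
For every guesser $D$ there is a PPT machine that, given $1^\lambda$, outputs a deterministic solver $C$, as a circuit, such that for all sufficiently large $\lambda$,
\[
\Pr\big[p(C)\ge\ell_D/N-\eta\big]\ge1-1/\lambda .
\]
\end{lemma}

\begin{proof}
Call a deterministic solver $C$ \emph{deficient} if $p(C)<\ell_D/N-\eta$. We first show how to improve a deficient solver. Let $C$ be one, let $\ell=\ell_D$ (so $\ell\geq1$), and put $\gamma=1/(4Nq^2)$.

For $0\le j\le N$, define hybrid $j$ as follows. Sample a lock of level $\ell$. For every $i\le j$ with $C(z_i)=\bot$, replace the masked share $Q_ix_i+\varphi(\alpha_i)$ by a fresh uniform element of $\F_q$. Let $\pi_j$ be the probability that $D$ outputs $\varphi(0)$ in hybrid $j$. By the definition of reach, $\pi_0\ge1/q+1/q^2$.

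In hybrid $N$, condition on all the $x_i,z_i,Q_i$. If $C$ solves fewer than $\ell$ of the puzzles, then the input of $D$ depends on $\varphi$ only through at most $\ell-1$ of the values $\varphi(\alpha_i)$, and so it is independent of $\varphi(0)$. By Hoeffding's inequality, $C$ solves $\ell$ or more with probability at most $e^{-2\eta^2N}$. Hence $\pi_N\le1/q+e^{-\lambda/512}$. For large $\lambda$ we get $\pi_0-\pi_N\ge1/(2q^2)$, so $\pi_{j-1}-\pi_j\ge2\gamma$ for some $j$.

Let $\omega$ consist of $\varphi$ and all entries of hybrid $j$ other than the $j$th. It has the same distribution in hybrid $j-1$, it is independent of $(x_j,z_j,Q_j)$, and it can be sampled efficiently using $C$. For a puzzle $z$, let $E_{\omega,z}(Q,u)$ be the test that inserts $(z,Q,u+\varphi(\alpha_j))$ as the $j$th entry, runs $D$, and accepts if $D$ outputs $\varphi(0)$. Let $\Delta$ be the difference of probabilities in Lemma~\ref{lem:gl} for this test and the planted solution $x$ of $z$. Then
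\[
2\gamma\le\pi_{j-1}-\pi_j=\Ex_{\omega,x,z}\big[\mathbf 1\{C(z)=\bot\}\cdot\Delta\big].
\]
Since $\Delta\le1$, with probability at least $\gamma$ we have both $C(z)=\bot$ and $\Delta\ge\gamma$.

A \emph{patch for $(\ell,j)$} is the deterministic solver obtained as follows. Sample and fix $\omega$, together with all coins for the algorithm of Lemma~\ref{lem:gl} and for its calls to $D$. On input $z$, the patch runs that algorithm on $E_{\omega,z}$ and returns a solution of $z$ if the list contains one. By the previous paragraph, the probability mass of puzzles solved by the patch but not by $C$ has expectation at least $\gamma/2$. The solver $C$ is used to sample $\omega$, but the patch never runs it. Hence the size of a patch is bounded by a fixed polynomial in $\lambda$ that does not depend on $C$.

Now start with the solver that always outputs $\bot$, and perform $K=2\lambda/\gamma$ rounds. In each round, use the current solver to sample a patch for every pair in $[N]^2$. The new solver tries all the patches sampled so far. This takes polynomial time and does not require knowing $\ell_D$. The success probability of the solver never decreases, and it increases in expectation by at least $\gamma/2$ in every round that starts with a deficient solver. If the final solver is deficient with probability $\rho$, then every earlier one is deficient with probability at least $\rho$. Therefore $1\ge K\rho\gamma/2=\lambda\rho$.
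\end{proof}

We now take one step beyond a given solver $C$. Define a randomized solver $C^+$ as follows. Given $(y,A,u)$ with $h$ rows, it first runs $C$. If $h<H-1$, it also chooses a uniform $a\in\F_2^\lambda$ and runs $C$ on the two triples obtained by appending the row $a$ to $A$ and the bit $0$ or $1$ to $u$. If $h=H-1$ and $A$ has rank $\lambda$, it solves $Ax'=u$ by Gaussian elimination. It outputs a solution of $(y,A,u)$ if any of these attempts produces one.

\begin{lemma}\label{lem:step}
For every solver $C$, we have $p(C^+)\ge p(C)+\big(1-2^{-\lambda}-p_0(C)\big)/H$.
\end{lemma}

\begin{proof}
For $h<H-1$, the triple whose appended bit is $a\cdot x$ is distributed as a random puzzle with $h+1$ rows, and each of its solutions solves the original puzzle. So $p_h(C^+)\ge p_{h+1}(C)$. A uniform matrix with $H-1\ge2\lambda$ rows has rank less than $\lambda$ with probability at most $2^{-\lambda}$, so $p_{H-1}(C^+)\ge1-2^{-\lambda}$. Average over $h$.
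\end{proof}

One-wayness enters in two places. It makes $p_0(C)$ small. It also ensures that the solutions found by an efficient solver are the planted ones, even though $f$ need not be injective.

\begin{lemma}\label{lem:planted}
Let $S$ be a randomized solver. Let $\iota$ be the probability that $S$ solves $(f(x),A,u)$, where $x,h,A$ are chosen as in a puzzle and $u\in\F_2^h$ is uniform and independent. Then $p_0(S)\le H\iota$. Moreover, for every $\Lambda\ge1$, the probability that $S$ outputs a solution of a random puzzle other than the planted one is at most $1/\Lambda+\sqrt{(\Lambda+1)\iota}$.
\end{lemma}

\begin{proof}
The two experiments coincide when $h=0$, which gives the first claim. For the second, condition on $y=f(x)$ and $h$. Then $x$ is uniform in $X=f^{-1}(y)\cap\F_2^\lambda$. Let $\iota_{y,h}$ be the corresponding conditional value of $\iota$.

If $2^h\ge\Lambda|X|$, then a second solution exists with probability at most $|X|2^{-h}\le1/\Lambda$. Otherwise, let $d(A,u)=2^h\Pr_{x\in X}[Ax=u]$. This is the density of $(A,Ax)$ with respect to a uniform pair $(A,u)$. For independent uniform $x,x'\in X$,
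\[
\Ex_{A,u}[d(A,u)^2]=2^h\Pr[Ax=Ax']\le\frac{2^h}{|X|}+1\le\Lambda+1 .
\]
By the Cauchy--Schwarz inequality, $S$ outputs any solution at all with probability at most $\sqrt{(\Lambda+1)\iota_{y,h}}$. Average over $y$ and $h$, using the concavity of the square root.
\end{proof}

\begin{lemma}\label{lem:open}
For every guesser $D$ there are a guesser $D'$ and a PPT machine $J$ with the following property. If $\lambda$ is sufficiently large and $J$ inverts $f$ on $\lambda$-bit inputs with probability at most $\lambda^{-21}$, then
\begin{itemize}
\item[(a)] at every level, $D'$ outputs something other than the secret or $\bot$ with probability at most $3\lambda^{-4}$;
\item[(b)] $\ell_D<N$, and at level $\ell_D+1$ the guesser $D'$ outputs the secret with probability at least $1-2/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Given a lock of level $\ell$, the guesser $D'$ generates $C$ by Lemma~\ref{lem:extract} and runs $C^+$ on each of the $N$ puzzles, with independent coins. If it solves fewer than $\ell$ of them, it outputs $\bot$. Otherwise it uses $\ell$ of the solutions to unmask $\ell$ shares, interpolates, and outputs the value at $0$.

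Let $S$ be the randomized solver that generates $C$ and then runs $C^+$. Given $y$, the inverter $J$ chooses $h,A,u$ uniformly and runs $S(y,A,u)$. By assumption, $\iota\le\lambda^{-21}$ in Lemma~\ref{lem:planted}. Taking $\Lambda=\lambda^7$, we see that on each puzzle $D'$ obtains a solution other than the planted one with probability at most $3\lambda^{-7}$. A union bound over the $N=\lambda^3$ puzzles gives (a).

Next, $\Ex[p_0(C)]\le p_0(S)\le H\iota$, so $p_0(C)\le1/4$ except with probability $4H\iota\le16\lambda^{-20}$. By Lemmas~\ref{lem:extract} and~\ref{lem:step}, with probability at least $1-1/\lambda-16\lambda^{-20}$,
\[
p(C^+)\ge\frac{\ell_D}N-\eta+\frac1{2H}=\frac{\ell_D}N+3\eta .
\]
Since $p(C^+)\le1$, this shows that $\ell_D<N$. For such a $C$, Hoeffding's inequality shows that $C^+$ solves at least $\ell_D+1$ of the $N$ puzzles except with probability $e^{-18\eta^2N}=e^{-\Omega(\lambda)}$. Together with (a), this gives (b).
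\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:race}]
Let $f$ be one-way and fix an integer $c\ge7/\beta$. The game $G_n$ uses $\lambda=\lfloor n^{1/c}\rfloor$. Nature samples independent locks $L_1,\ldots,L_N$, one of each level, with secrets $w=(w_1,\ldots,w_N)$. It also samples a uniform pad $\xi\in\F_q^N$. The types are
\[
t_1=(L_1,\ldots,L_N,\xi),\qquad t_2=(L_1,\ldots,L_N,\xi+w).
\]
An action is a pair $(\ell,a)\in[N]\times\F_q$. Its \emph{score} is $\ell$ if $a=w_\ell$, and $0$ otherwise. The player with the higher score gets $1$ and the other gets $-1$. A tie gives both $0$.

The two types together determine $w$, so the utilities are efficiently computable. Each player alone sees the locks and a uniform string that is independent of the locks and their secrets. The game is small and symmetric, and each player has $Nq\le2\lambda^7=O(n^\beta)$ actions.

Let $M$ be a PPT strategy for either player. Define a guesser $D$ with auxiliary input $1^n$ as follows. Given a lock of level $\ell$, it samples locks of the other levels and a uniform pad, and runs $M$. If $M$ plays an action of the form $(\ell,a)$, then $D$ outputs $a$. Otherwise it outputs $\bot$. The success probability of $D$ at level $\ell$ is exactly the probability that $M$ scores $\ell$. Hence $M$ scores more than $\ell_D$ with probability at most $2N/q\le2/\lambda$.

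Let $D'$ and $J$ be given by Lemma~\ref{lem:open}. For all large $n$, the inverter $J$ with auxiliary input $1^n$ succeeds with probability at most $\lambda^{-21}$. Otherwise, trying each of the polynomially many $n$ with $\lfloor n^{1/c}\rfloor=\lambda$ would invert $f$ with probability greater than $\lambda^{-21}$ for infinitely many $\lambda$.

Let $M'$ run $D'$ on every lock, and play the highest level at which $D'$ gives an answer, together with that answer. If there is none, it plays the default action. By Lemma~\ref{lem:open}, except with probability $3N\lambda^{-4}+2/\lambda=5/\lambda$, all answers are correct and there is one at level $\ell_D+1$. In that case $M'$ scores more than $\ell_D$. So $M'$ beats $M$ with probability at least $1-7/\lambda$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $f$ be infinitely-often one-way. List the pairs $(\lambda,\ell)$ with $\ell\in[\lambda^3]$ in lexicographic order, and let $G_n$ correspond to the $n$th pair. Then $\lambda\le n\le\lambda^4$. The type of player 1 is a lock of level $\ell$, and the type of player 2 is the first bit of its secret. Each player chooses a bit. Player 1 gets $1$ if his bit equals the type of player 2, and $-1$ otherwise.

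Let $M$ be a PPT strategy for player 1. Let $D$ run $M$ in the appropriate game to obtain the first bit of the secret, and choose the other $r-1$ bits at random. If $M$ has expected utility $V$, then $D$ succeeds with probability $(1+V)/q$. So $V<1/q$ at every level above $\ell_D$.

Take $D'$ and $J$ from Lemma~\ref{lem:open}, and let $M'$ play the first bit of the output of $D'$. The hypothesis of the lemma holds for infinitely many $\lambda$. For each of them, $M'$ has expected utility at least $1-4/\lambda$ in the game corresponding to $(\lambda,\ell_D+1)$. Thus switching to $M'$ gains $1-o(1)$ in infinitely many games.
\end{proof}

\section{Equilibrium Without One-Way Functions}\label{sec:exist}

We now show that the assumptions in Theorems~\ref{thm:race} and~\ref{thm:two} are necessary.

\begin{theorem}\label{thm:exist}
Let $\cG$ be a small game and let $\epsilon>0$ be a constant. If one-way functions do not exist, then $\cG$ has a polynomial $\epsilon$-CCE on some infinite set $I$, and if $\cG$ is zero-sum it has a statistical polynomial $\epsilon$-NE on $I$. If infinitely-often one-way functions do not exist, then we can take $I=\mathbb N$.
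\end{theorem}

We use two known results. The first is the theorem of Impagliazzo and Luby \cite{IL} on distributional inversion, in its two standard forms.

\begin{lemma}[\cite{IL}]\label{lem:il}
Let $g_n(\rho)$ be computable in time polynomial in $n$, where $\rho$ is a uniform string of polynomial length, and let $p$ be a positive polynomial. If one-way functions do not exist, then there is a PPT machine $J$ such that $(\rho,g_n(\rho))$ and $(J(1^n,g_n(\rho)),g_n(\rho))$ are within statistical distance $1/p(n)$ for infinitely many $n$. If infinitely-often one-way functions do not exist, then there is a $J$ for which this holds for all sufficiently large $n$.
\end{lemma}

The second is the regret bound for multiplicative weights \cite{FS}, in the form of \cite[Theorem 2.2]{CL} rescaled to $[-1,1]$.

\begin{lemma}\label{lem:hedge}
Let $g_1,\ldots,g_R\in[-1,1]^m$ and $\nu>0$. Let $p_\tau$ be the distribution on $[m]$ with $p_\tau(b)$ proportional to $\exp(\nu\sum_{\sigma<\tau}g_\sigma(b))$. Then for every $b\in[m]$,
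\[
\frac1R\sum_{\tau=1}^R\big(g_\tau(b)-\langle p_\tau,g_\tau\rangle\big)\le\frac{\ln m}{\nu R}+\frac\nu2 .
\]
\end{lemma}

The proof below combines three earlier ideas: multiplicative weights with sampled payoffs \cite{GK}, a separate learner for each type \cite{HST}, and local simulation of an iterative algorithm \cite{PR}. Local algorithms were applied to a zero-sum inference game in \cite{MRT}.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We may assume that $\epsilon\le1$ is rational. Let $m=m(n)\ge2$ be a polynomial bound on the number of actions. Put $\nu=\epsilon/4$, and let $R$ be a power of two with $32\epsilon^{-2}\ln m\le R=O(\epsilon^{-2}\log m)$. The bound in Lemma~\ref{lem:hedge} is then at most $\epsilon/4$.

Suppose first that we can sample exactly from the posterior $P(\cdot\mid t_i)$ on type profiles. For $\tau\in[R]$, define the recursive procedure $\Play_i(\tau,t_i)$ as follows. Every sample and every recursive call uses fresh coins.
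\begin{enumerate}
\item For each $\sigma=1,\ldots,\tau-1$, sample $t^\sigma\sim P(\cdot\mid t_i)$. For each $j\ne i$, let $b_j^\sigma$ be the output of $\Play_j(\sigma,t_j^\sigma)$. For each $b\in B_i$, put $g_\sigma(b)=v_i((b,b^\sigma_{-i}),t^\sigma)$.
\item Output $b\in B_i$ with probability proportional to $\exp(\nu\sum_{\sigma<\tau}g_\sigma(b))$.
\end{enumerate}
Let $s_i^\tau$ be the strategy computed by $\Play_i(\tau,\cdot)$. If $c(\tau)$ is the total number of posterior samples that it draws, then $c(1)=0$ and
\[
c(\tau+1)=c(\tau)+1+(k-1)c(\tau).
\]
So $c(\tau)\le k^R=m^{O(\epsilon^{-2}\log k)}$, which is polynomial in $n$.

Fix a player $i$ and a type $t_i$ of positive probability. The vectors $g_\sigma$ in step 1 are independent, and the distribution of $g_\sigma$ does not depend on $\tau$. For the analysis we may therefore draw a single independent sequence $g_1,\ldots,g_R$ with these distributions and form $p_1,\ldots,p_R$ as in Lemma~\ref{lem:hedge}. Then $\Ex[p_\tau]=s_i^\tau(t_i)$, and $\Ex[g_\tau(b)]$ is the expected utility of action $b$ against $s^\tau_{-i}$, conditioned on $t_i$. Since $p_\tau$ and $g_\tau$ are independent, $\Ex\langle p_\tau,g_\tau\rangle=\langle\Ex p_\tau,\Ex g_\tau\rangle$. Take expectations in Lemma~\ref{lem:hedge}. Given any strategy $s_i'$, average over $b\sim s_i'(t_i)$ and then over $t_i$. This gives
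\begin{equation}\label{eq:ideal}
\frac1R\sum_{\tau=1}^R\Big(V_i^n(s_i',s^\tau_{-i})-V_i^n(s^\tau)\Big)\le\frac\epsilon4 .
\end{equation}

We next implement the posterior samples. Let $t(\rho)$ be the output of the sampler for the prior on coins $\rho$, and put $\delta=\epsilon/(32k^{R+1})$. Note that $1/\delta$ is bounded by a polynomial in $n$. Apply Lemma~\ref{lem:il}, with error at most $\delta$, to the function
\[
(\rho_1,\ldots,\rho_k)\mapsto\big(t_1(\rho_1),\ldots,t_k(\rho_k)\big).
\]
Let $I$ be the set of $n$ for which the inverter achieves this error. It is infinite under the first assumption of the theorem and cofinite under the second. Define $\Post_i(t_i)$ to sample the other $k-1$ coordinates itself, run the inverter, and output $t(\rho_i')$, where $\rho_i'$ is the $i$th string returned. For $n\in I$, the statistical distance between $\Post_i(t_i)$ and $P(\cdot\mid t_i)$ is at most $\delta$ on average over $t_i$.

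Let $\tilde s_i^\tau$ be the strategy obtained by using the machines $\Post_j$ throughout the recursion and carrying out step 2 with exponentially small error. It is computable in polynomial time. We claim that for large $n\in I$, the distance between $\tilde s_i^\tau(t_i)$ and $s_i^\tau(t_i)$ is at most $\epsilon/(16k)$ on average over $t_i$.

To see this, note that the recursion tree has a fixed shape. In the exact procedure, if $t_i$ is drawn from its marginal under $P$, then each $t^\sigma$ has distribution $P$. By induction, the type passed to each call in the tree is distributed according to its marginal under $P$. Couple the exact and approximate procedures optimally at each random step, for as long as they agree. The probability that they first disagree at a given posterior sample is at most $\delta$. So they disagree with probability at most $k^R\delta+o(1)\le\epsilon/(16k)$, as claimed.

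Replacing $s$ by $\tilde s$ therefore changes each expected utility in (\ref{eq:ideal}) by at most $2k\cdot\epsilon/(16k)=\epsilon/8$. For all large $n\in I$, all $i$, and all $s_i'$, we obtain
\begin{equation}\label{eq:real}
\frac1R\sum_{\tau=1}^R\Big(V_i^n(s_i',\tilde s^\tau_{-i})-V_i^n(\tilde s^\tau)\Big)\le\frac\epsilon2 .
\end{equation}
With a common uniform $\tau\in[R]$, this is a polynomial $(\epsilon/2)$-CCE on $I$.

Finally, suppose that $\cG$ is zero-sum. Let $M_i$ choose $\tau$ privately and play $\tilde s_i^\tau$. Add (\ref{eq:real}) for the two players. The terms $V_i^n(\tilde s^\tau)$ cancel, leaving
\[
V_1^n(s_1',M_2)+V_2^n(M_1,s_2')\le\epsilon\qquad\text{for all }s_1',s_2'.
\]
Taking $s_2'=M_2$ bounds the gain of player 1 by $\epsilon$, and taking $s_1'=M_1$ does the same for player 2. Since finitely many $n$ do not affect our definitions, a cofinite $I$ can be replaced by $\mathbb N$.
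\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{itemize}
\item[(1a)] One-way functions exist.
\item[(1b)] Some small zero-sum game is an arms race.
\item[(1c)] For some constant $\epsilon>0$, some small zero-sum game has no polynomial $\epsilon$-NE on any infinite set.
\end{itemize}
The following are also equivalent.
\begin{itemize}
\item[(2a)] Infinitely-often one-way functions do not exist.
\item[(2b)] Every small game has a polynomial $\epsilon$-CCE for every constant $\epsilon>0$.
\item[(2c)] Every small zero-sum game has a statistical polynomial $\epsilon$-NE for every constant $\epsilon>0$.
\item[(2d)] Every small zero-sum game with two actions per player has a polynomial $\epsilon$-NE for some constant $\epsilon<1$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:race} shows that (1a) implies (1b). The remark after Definition~\ref{def:race} shows that (1b) implies (1c), and Theorem~\ref{thm:exist} shows that (1c) implies (1a).

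Theorem~\ref{thm:exist} also shows that (2a) implies (2b). The last paragraph of its proof turns any polynomial $(\epsilon/2)$-CCE of a zero-sum game into a statistical polynomial $\epsilon$-NE, so (2b) implies (2c). Clearly (2c) implies (2d), and Theorem~\ref{thm:two} shows that (2d) implies (2a).
\end{proof}

Two consequences are worth noting. First, the action of player 2 is irrelevant in the game of Theorem~\ref{thm:two}. So if every samplable yes-or-no decision problem has a PPT strategy that is approximately optimal among PPT strategies, then every small zero-sum game has approximate equilibria that withstand unbounded deviations. In \cite{HPR15}, non-existence was attributed to the lack of best responses. For the class of small zero-sum games this explanation is complete: if approximate best responses always exist, so do approximate equilibria.

Second, there is an explicit function that is one-way if any function is \cite{Lev,Gol}. Using it in Theorem~\ref{thm:race} gives a single explicit game that is an arms race if and only if one-way functions exist.

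\section{Games With a Bounded Number of Actions}\label{sec:bounded}

The game of Theorem~\ref{thm:two} has two actions, but we showed only that each strategy fails for infinitely many $n$. In Theorem~\ref{thm:race} each strategy fails for all large $n$, but the number of actions grows. We now show that these two features cannot be combined, under any assumption. The reason is that a game with few actions has no room for a long race.

\begin{definition}
An \emph{$\epsilon$-ladder of length $K$} in a finite zero-sum Bayesian game consists of strategies $s_1,\ldots,s_K$ for player 1, strategies $s_1',\ldots,s_K'$ for player 2, and a number $\theta$, such that $V_1(s_i,s_j')\ge\theta+\epsilon$ whenever $i>j$ and $V_1(s_i,s'_j)\le\theta-\epsilon$ whenever $i<j$.
\end{definition}

\begin{theorem}\label{thm:ladder}
Let $0<\epsilon\le1$ and $m\geq2$. In a finite zero-sum Bayesian game in which player 1 has at most $m$ actions, every $\epsilon$-ladder has length at most $2m^{9/\epsilon}$. Some game with at most $m$ actions per player has an $\epsilon$-ladder of length $\lfloor m/2\rfloor^{\lfloor1/\epsilon\rfloor}$.
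\end{theorem}

We test the ladder against the kernel $1/(i-j)$. Kernels of this type are a classical tool for triangular sign patterns; see \cite{SY} for their use on the greater-than function. We need the sharp form of M.~Riesz's inequality for the discrete Hilbert transform \cite[Theorem 1.1]{BK}. If $1<p\le2$, $1/p+1/p'=1$, and $F\in\ell^p(\mathbb Z)$, then the sequence $\widetilde F(j)=\sum_{i\ne j}F(i)/(i-j)$ satisfies
\begin{equation}\label{eq:riesz}
\|\widetilde F\|_p\le\pi\cot\Big(\frac\pi{2p'}\Big)\|F\|_p\le2p'\,\|F\|_p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Given a ladder of length $K\ge2$, let $Z=\sum_{i\ne j}V_1(s_i,s_j')/(i-j)$. Since $\sum_{i\ne j}1/(i-j)=0$, subtracting $\theta$ from every utility does not change $Z$. Each $j$ has at least $\lfloor K/2\rfloor$ indices on one side of it, so
\[
Z\ge\epsilon\sum_{i\ne j}\frac1{|i-j|}\ge\epsilon K\ln(K/2).
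\]

For an upper bound, fix a type profile $t$. For each action $b$ of player 1, let $F_b(i)$ be the probability of $b$ under $s_i(t_1)$, with $F_b(i)=0$ for $i\notin[K]$. Let $U_b(j)\in[-1,1]$ be the expected utility of $b$ against $s_j'(t_2)$ at $t$. Then $Z$ is the expectation over $t$ of $\sum_b\sum_{j\in[K]}U_b(j)\widetilde F_b(j)$. By H\"older's inequality, (\ref{eq:riesz}), and H\"older's inequality again, this sum is at most
\[
2p'K^{1/p'}\sum_b\|F_b\|_p\le2p'K^{1/p'}m^{1/p'}\Big(\sum_{b,i}F_b(i)^p\Big)^{1/p}\le2p'm^{1/p'}K .
\]
The last step uses $\sum_bF_b(i)^p\le\sum_bF_b(i)=1$ for $i\in[K]$. Taking $p'=2\log_2m$ gives $Z\le4\sqrt2\,K\log_2m\le9K\ln m$. Comparing the two bounds, we get $K\le2m^{9/\epsilon}$.

For the example we hash prefixes, as in standard protocols for comparing integers. Let $d=\lfloor1/\epsilon\rfloor$ and $\Sigma=\{1,\ldots,\lfloor m/2\rfloor\}$. Both players have the same type, consisting of a uniform position $l\in[d]$ and a uniformly random function $\chi:\Sigma^{l-1}\to\{-1,1\}$. An action is a pair $(e,a)\in\{-1,1\}\times\Sigma$, and the utility of $(e,a)$ against $(e',a')$ is $ee'\,\mathrm{sign}(a-a')$.

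For $x\in\Sigma^d$, let $s_x$ play $(\chi(x_1\cdots x_{l-1}),x_l)$. Suppose that $x$ and $y$ first differ at position $l_0$. If $l<l_0$, the utility of $s_x$ against $s_y$ is $0$. If $l>l_0$, the two signs are independent and the expected utility is $0$. Hence $V_1(s_x,s_y)=\mathrm{sign}(x_{l_0}-y_{l_0})/d$. Since $1/d\ge\epsilon$, these strategies in lexicographic order form an $\epsilon$-ladder with $\theta=0$.
\end{proof}

Triangular patterns are known to be the obstruction to the minimax theorem in infinite games; see Hanneke, Livni, and Moran \cite{HLM}. We apply this principle to the game whose strategies are machines.

\begin{theorem}\label{thm:bounded}
Let $\cG$ be a zero-sum computational game, not necessarily small, in which the number of actions of player 1 is bounded by a constant. Then every infinite set of integers has an infinite subset $I$ such that $\cG$ has a polynomial $\epsilon$-NE on $I$, in the sense of Definition~\ref{def:ne}, for every constant $\epsilon>0$. In particular, $\cG$ is not an arms race.
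\end{theorem}

\begin{proof}
There are countably many PPT strategies. By a diagonal argument, the given set has an infinite subset $I$ along which $V_1^n(M,M')$ converges for every pair of them. Call the limit $u(M,M')$, and let
\[
\underline v=\sup_M\inf_{M'}u(M,M'),\qquad\overline v=\inf_{M'}\sup_Mu(M,M').
\]
Then $\underline v\le\overline v$. Suppose that $\overline v-\underline v=4\zeta>0$, and let $\theta=(\underline v+\overline v)/2$.

We claim that for every finite nonempty set $Y$ of machines for player 2, some $M$ has $u(M,M')\ge\theta+\zeta$ for all $M'\in Y$. Let $\Gamma$ be the closure of the set of vectors $(u(M,M'))_{M'\in Y}$. It is compact, and it is convex because a machine can choose between two others by a fair coin. Suppose that $\Gamma$ is disjoint from $[\overline v,\infty)^Y$. Strict separation then gives a probability vector $\mu$ on $Y$ with $\max_{z\in\Gamma}\langle\mu,z\rangle<\overline v$, and we may perturb $\mu$ to have dyadic entries. The corresponding mixture of $Y$ is a PPT strategy, which contradicts the definition of $\overline v$. So $\Gamma$ meets $[\overline v,\infty)^Y$, and the claim follows because $\theta+\zeta<\overline v$. Symmetrically, for every finite set of machines for player 1, some $M'$ holds all of them to at most $\theta-\zeta$.

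Using these two facts, choose $M_i$ against $M_1',\ldots,M'_{i-1}$ and $M_i'$ against $M_1,\ldots,M_{i-1}$, for $i=1,2,\ldots$. For every $K$, the first $K$ pairs form a $(\zeta/2)$-ladder in $G_n$ for all large $n\in I$. For large $K$ this contradicts Theorem~\ref{thm:ladder}.

Thus $\underline v=\overline v$. Choose for each player a machine that guarantees this value to within $\epsilon/3$ under $u$. Along $I$, the gain from any PPT deviation converges to at most $2\epsilon/3$. It therefore exceeds $\epsilon$ for only finitely many $n\in I$, and these are absorbed by the negligible function.
\end{proof}

Unlike Theorem~\ref{thm:exist}, this argument protects only against PPT deviations, and it lets the negligible function depend on the deviation.

\section{Conclusion}

For zero-sum games with samplable priors, efficiently computable bounded utilities, and polynomially many actions, the possibility of an endless computational arms race is equivalent to the existence of one-way functions. Any one-way function supports a race in which every strategy is almost surely beaten. Without one-way functions, efficient players can approximate a classical equilibrium, for infinitely many $n$ or for all large $n$ according to which form of one-wayness fails.

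Several questions remain. Our equilibrium strategies draw $m^{O(1/\epsilon^2)}$ posterior samples, so the existence results concern constant $\epsilon$ and do not cover negligible error. It would be interesting to know whether $m^{O(1/\epsilon)}$ samples suffice, in line with Theorem~\ref{thm:ladder}. We also do not know which hardness assumptions correspond to arms races in which the number of actions is unbounded but $n^{o(1)}$. Finally, our recursion relies on moves being simultaneous. A player who observes an earlier move must condition on it, and we do not know for which extensive-form games the equivalence survives.

\end{document}
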